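# A Short Proof of the Limit Theorem for the Deepest Points of Generalized Tukey Depths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang extended Tukey's depth by replacing the sign function with a general score. His main limit theorem concerns an elliptic model, an asymptotically linear scale estimator, and a nondecreasing score satisfying moment and smoothness conditions. It states that the deepest point converges at the rate $1/\sqrt n$, and that its limit law is that of the solution of a Gaussian minimax problem, provided this solution is almost surely unique. We give a short proof under the same conditions. It consists of one local expansion and one elementary lemma on monotone functions. No preliminary consistency result and no argmin theorem is used. For bounded even scores that are nondecreasing on $[0,\infty)$, under similar regularity conditions, the same lemma gives an amended form of Zhang's limit theorem for dispersion.

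*Key words and Phrases:* Deepest point, monotone score, uniform approximation, asymptotic distribution.
*AMS subject classification:* 62H12, 62E20, 62G35.
*Short running title:* Deepest Points

## 1 Introduction

The deepest point of a data set is a natural multivariate median (see Tukey, 1975; Donoho and Gasko, 1992). It solves a minimax problem, and its limit law is in general not normal. Such laws have been found for Tukey's median (Nolan, 1999; Bai and He, 1999; Massé, 2002), for the projection median (Zuo, 2003), and recently for a Hodges–Lehmann version of Tukey's median (Minsker and Yao, 2026). Zhang (2000) introduced a family of depths indexed by a score function $g$. His Theorem 3.2 gives the rate and the limit law of the deepest point for nondecreasing scores, which may be unbounded or discontinuous. Our aim is a simpler proof of that theorem.

The only proof for general $g$ known to us is the original one. It first derives consistency from a uniform law of large numbers. It then expands the criterion at the estimator to obtain the rate. Next it proves weak convergence of the rescaled criterion on compact sets and extends this to $R^p$. Finally it applies the argmin theorem of Kim and Pollard (1990).

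To see why most of these steps can be dropped, consider univariate data. The average score is a nonincreasing function of the location parameter. If, after multiplication by $\sqrt n$, it is very negative at $K/\sqrt n$, then it remains so at every point further to the right. Thus an expansion on $[-K/\sqrt n,K/\sqrt n]$ already excludes the rest of the line. For multivariate data this holds in each direction, and one bad direction is enough to exclude a parameter value. It follows that the rescaled deepest point gives an almost best uniform approximation, by a linear function, of a single process on the sphere. The distance to a set is a Lipschitz function, so the limit law comes directly from the convergence of that process.

The ingredients have a history. Localization by monotonicity goes back to Huber (1964) for M-estimators and to Jurečková (1971) for rank estimators. Hjort and Pollard (1993) showed how convexity removes the need for a separate consistency proof. Our lemma is in their spirit, although the present criterion is not convex. Reducing an estimator to a best approximation in a normed space is the method of Pollard (1980). The use of closed sets in the last step comes from the usual proof of the argmax theorem (van der Vaart and Wellner, 1996, Section 3.2; see Ferger, 2004, for nonunique optimizers). The local expansion is Zhang's, and we prove it again in the restricted form that we need. Our contribution is to show that this one expansion suffices. Apart from basic facts on weak convergence, the proof quotes only the central limit theorem for VC classes, which the original proof also uses.

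Section 2 recalls the depth functions. Section 3 states the main theorem, followed by two companion results on dispersion and breakdown. All proofs are in Section 4, where the main theorem takes only Lemma 4.1 and the proof that follows it.

We write $x_1,\dots,x_n$ for independent observations in $R^p$, $P_n$ for their empirical measure, and $Pf$ for $\int f\,dP$. Let $S=\{a\in R^p:\|a\|=1\}$. For $a\in S$, let $F_n^a$ be the empirical distribution of the $a^\tau x_i$, and let $F^a$ be the corresponding projection of a distribution $F$. The space of bounded functions on $S$ is $\ell^\infty(S)$, with supremum norm $\|\cdot\|_\infty$. The symbol $\xrightarrow{\mathcal L}$ denotes weak convergence to a tight limit. Probabilities are outer probabilities where necessary.

## 2 The depth functions

The definitions in this section are those of Zhang (2000). Let $g$ be a real function and $s(\cdot)$ a univariate scale functional. The outlyingness of $\theta\in R^p$ is

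$$O_{gn}(\theta)=\sup_{a\in S}\left|P_n\,g\big(a^\tau(x-\theta)/s(F_n^a)\big)\right|,$$

and its depth is $1/(1+O_{gn}(\theta))$. Replacing the empirical distribution by $F$ gives the population version $O_g(F,\theta)$. We let $\hat\theta$ be any estimator with

$$O_{gn}(\hat\theta)\le\inf_\theta O_{gn}(\theta)+o_p(n^{-1/2}).\tag{2.1}$$

This includes every choice of deepest point.

For a positive definite matrix $\Sigma$ there are two notions of outlyingness. The second uses a univariate location functional $\mu(\cdot)$:

$$O_{ugn}(\Sigma)=\sup_{a\in S}\Big|\frac{2}{n(n-1)}\sum_{i<j}g\Big(\frac{a^\tau(x_i-x_j)}{\sqrt{a^\tau\Sigma a}}\Big)\Big|,\qquad
O_{\mu gn}(\Sigma)=\sup_{a\in S}\Big|P_n\,g\Big(\frac{a^\tau x-\mu(F_n^a)}{\sqrt{a^\tau\Sigma a}}\Big)\Big|.\tag{2.2}$$

## 3 Properties of the deepest points

The model is elliptic and the depths are affine invariant. As in Zhang (2000), we therefore take the true distribution $F_o$ to be spherical about the origin. Its probability measure is $P_o$, and $F_{mo}$ is the common distribution of $a^\tau x$ for $a\in S$.

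### 3.1 Asymptotics

We use Zhang's two conditions and keep his labels.

**(S1)** In $\ell^\infty(S)$, for some function $s_I$ and some Gaussian process $W_s$,

$$\sqrt n\,(s(F_n^a)-1)=n^{-1/2}\sum_{i=1}^n s_I(a^\tau x_i)+o_p(1)\xrightarrow{\mathcal L}W_s(a).$$

**(G7)** The function $g$ is nondecreasing, $\int g\,dF_{mo}=0$, and $P_o\{g(s_1\|x\|+s_2)\}^2<\infty$ for all $s_1\ne0$, $s_2\neq0$. The map $(a,\theta,s)\mapsto g(a^\tau(x-\theta)/s)$ is continuous into $L^2(P_o)$ for $s>0$. The derivatives

$$\Psi_1^a(\theta,s)=\frac{\partial}{\partial\theta}P_o\,g(a^\tau(x-\theta)/s),\qquad \Psi_2^a(\theta,s)=\frac{\partial}{\partial s}P_o\,g(a^\tau(x-\theta)/s)$$

are continuous, and $\Psi_1^a(0,1)=d(a)a$ with $\min_{a\in S}|d(a)|>0$.

By the converse of the central limit theorem, (S1) forces $s_I(a^\tau x)$ to have mean zero and finite variance. Let $G$ be the centered Gaussian process on $L^2(P_o)$ with covariance $P_of_1f_2-P_of_1P_of_2$. The two limit processes are realized jointly as

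$$W(g,a)=G\big(g(a^\tau\cdot)\big),\qquad W_s(a)=G\big(s_I(a^\tau\cdot)\big).$$

**Theorem 3.1** *Suppose that* **(S1)** *and* **(G7)** *hold and that $\hat\theta$ satisfies (2.1). Let $A$ be the set of minimizers over $u\in R^p$ of*

$$\sup_{a\in S}\big|W(g,a)+u^\tau\Psi_1^a(0,1)+W_s(a)\Psi_2^a(0,1)\big|.$$

*Then $\hat\theta=O_p(1/\sqrt n)$, and for every closed $C\subset R^p$,*

$$\limsup_{n\to\infty}\Pr(\sqrt n\,\hat\theta\in C)\le\Pr(A\cap C\neq\emptyset).\tag{3.1}$$

*If $A$ consists of one point with probability 1, then $\sqrt n\,\hat\theta$ converges in distribution to that point.*

**Remark 3.1** *For exact deepest points, the first and last assertions are Theorem 3.2 of Zhang (2000). The extension to approximate minimizers and the bound (3.1), which needs no uniqueness, require no extra work.*

We turn to dispersion. For $s>0$ put

$$m(t,s)=\int g\Big(\frac{z-t}{s}\Big)dF_{mo}(z),\qquad q(s)=\iint g\Big(\frac{z_1-z_2}{s}\Big)dF_{mo}(z_1)\,dF_{mo}(z_2).$$

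**Theorem 3.2** *Let $g$ be bounded, even, and nondecreasing on $[0,\infty)$. Consider either of the following cases.*

*(i) $\hat\Sigma$ minimizes $O_{ugn}$ up to $o_p(n^{-1/2})$, $q(1)=0$, and $c=q'(1)$ exists and is nonzero. Set $Y(a)=2G\big(\int g(a^\tau(x_1-\cdot))\,dP_o(x_1)\big)$.*

*(ii) $\hat\Sigma$ minimizes $O_{\mu gn}$ up to $o_p(n^{-1/2})$, and $\sup_a|\mu(F_n^a)|=O_p(n^{-1/2})$. At $(t,s)=(0,1)$, the map $(t,s)\mapsto g((\cdot-t)/s)$ is continuous into $L^2(F_{mo})$, and $m$ vanishes and is differentiable, with $c=\partial_sm(0,1)\ne0$. Set $Y(a)=W(g,a)$.*

*Then $\hat\Sigma=I_p+O_p(n^{-1/2})$. Moreover,*

$$\sqrt n(\hat\Sigma-I_p)\xrightarrow{\mathcal L}\operatorname*{argmin}_{\Delta=\Delta^\tau}\ \sup_{a\in S}\big|Y(a)+c\,a^\tau\Delta a/2\big|,$$

*provided the argmin is unique with probability 1.*

**Remark 3.2** *This amends Theorem 3.3 of Zhang (2000), which is stated there without proof. The matrix $\Delta$ runs over all symmetric matrices, because $\hat\Sigma-I_p$ need not be positive definite. The factor 2 in (i) comes from the projection of a U-statistic. In (ii) the location derivative vanishes because $g$ is even, so the nondegeneracy condition is placed on the scale derivative.*

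### 3.2 Breakdown behavior

The asymptotic breakdown point is the infimum of those $\varepsilon$ for which the minimizers of $O_g((1-\varepsilon)F_o+\varepsilon H,\cdot)$ are unbounded as $H$ runs over all distributions. For completeness we include Zhang's Theorem 3.4. We claim no new idea here. The proof is his comparison with the center, in the manner of Donoho and Gasko (1992), shortened by bounded convergence.

**Theorem 3.3** *Let $g$ be bounded, nondecreasing, odd and not identically zero. Suppose that for each $\varepsilon<1/3$ the scales $s((1-\varepsilon)F_o^a+\varepsilon H^a)$ are positive, and are bounded above uniformly in $a$ and $H$. Then the asymptotic breakdown point is at least $1/3$.*

## 4 Technical proofs

We first state the textbook fact that we use. Write $\nu_n=\sqrt n(P_n-P_o)$.

*Central limit theorem for VC classes.* Let $\phi$ be monotone. Let $\mathcal G$ consist of the functions $\phi\circ\ell$, or of the functions $\phi\circ|\ell|$, where $\ell$ runs over a compact set of affine functions. Then $\mathcal G$ is a VC-subgraph class. If it has an envelope in $L^2(P_o)$, then $\nu_n\xrightarrow{\mathcal L}G$ in $\ell^\infty(\mathcal G)$, and

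$$\sup\{|\nu_nf_1-\nu_nf_2|:\ f_1,f_2\in\mathcal G,\ P_o(f_1-f_2)^2\le r_n\}=o_p(1)\quad\text{whenever } r_n=o_p(1).\tag{4.1}$$

See van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorems 2.5.2 and 2.6.7. Their measurability condition holds because the functions are jointly Borel in $x$ and a compact Euclidean parameter.

**Lemma 4.1** *Let $L$ be a finite-dimensional subspace of $\ell^\infty(S)$, let $\kappa>0$, and let $Y_n\xrightarrow{\mathcal L}Y$ in $\ell^\infty(S)$. Let $M_n(a,t)\in[-\infty,\infty]$ be random and nonincreasing in $t\in R$. Suppose that for each fixed $K$,*

$$R_n(K)=\sup_{a\in S,\ |t|\le K}|M_n(a,t)-Y_n(a)+\kappa t|=o_p(1).\tag{4.2}$$

*Put $Z_n(h)=\sup_{a}|M_n(a,h(a))|$, and let $h_n\in L$ satisfy $Z_n(h_n)\le\inf_LZ_n+\eta_n$, where $0\le\eta_n=o_p(1)$. Let $B$ be the set of minimizers of $\|Y-\kappa h\|_\infty$ over $h\in L$. Then $\|h_n\|_\infty=O_p(1)$, and*

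$$\limsup_{n\to\infty}\Pr(h_n\in C)\le\Pr(B\cap C\ne\emptyset)\quad\text{for all closed }C\subset L.\tag{4.3}$$

*If $B=\{h^*\}$ with probability 1, then $h_n\xrightarrow{\mathcal L}h^*$.*

**Proof.** Put $K_n=(2\|Y_n\|_\infty+1)/\kappa$ and $\delta_n=R_n(K_n)+\eta_n$. Since $K_n=O_p(1)$ and $R_n$ is nondecreasing, $\delta_n=o_p(1)$. We may therefore work on the event $\delta_n<1/2$.

If $h(a)>K_n$ for some $a$, then monotonicity gives

$$M_n(a,h(a))\le M_n(a,K_n)\le\|Y_n\|_\infty-\kappa K_n+\delta_n<-\|Y_n\|_\infty-\tfrac12 .$$

Likewise $h(a)<-K_n$ gives $M_n(a,h(a))>\|Y_n\|_\infty+\frac12$. But $Z_n(h_n)\le Z_n(0)+\eta_n<\|Y_n\|_\infty+\frac12$. Hence $\|h_n\|_\infty\le K_n=O_p(1)$.

On the ball $\|h\|_\infty\le K_n$, the functions $Z_n(h)$ and $\|Y_n-\kappa h\|_\infty$ differ by at most $R_n(K_n)$. So for $h$ in this ball,

$$\|Y_n-\kappa h_n\|_\infty\le\|Y_n-\kappa h\|_\infty+2\delta_n.\tag{4.4}$$

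Outside the ball $\|Y_n-\kappa h\|_\infty>\|Y_n\|_\infty$, so the case $h=0$ extends (4.4) to all $h\in L$.

For a nonempty closed $C\subset L$, define

$$\rho(y)=\inf_{h\in C}\|y-\kappa h\|_\infty-\inf_{h\in L}\|y-\kappa h\|_\infty .$$

This function is Lipschitz on $\ell^\infty(S)$. Both infima are attained because $L$ is finite-dimensional, so $\rho(Y)\le0$ exactly when $B$ meets $C$. By (4.4), $h_n\in C$ implies $\rho(Y_n)-2\delta_n\le0$. Since $\rho(Y_n)-2\delta_n\xrightarrow{\mathcal L}\rho(Y)$, the portmanteau theorem gives (4.3).

If $B=\{h^*\}$ almost surely, then $\{h^*\in C\}=\{\rho(Y)\le0\}$ up to a null set. Thus $h^*$ is measurable, and (4.3) is the portmanteau criterion for $h_n\xrightarrow{\mathcal L}h^*$. $\square$

**Proof of Theorem 3.1.** By sphericity, $P_o\,g(a^\tau(x-\theta)/s)=m(a^\tau\theta,s)$. So (G7) shows that $m$ is continuously differentiable, that $m(0,1)=0$, and that

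$$\Psi_1^a(0,1)=-\kappa a,\qquad\Psi_2^a(0,1)=\lambda,\qquad\text{where }\kappa=-\partial_tm(0,1)\ne0,\quad\lambda=\partial_sm(0,1).$$

As $g$ is nondecreasing, $\kappa>0$.

Write $g_{a,t,s}(x)=g((a^\tau x-t)/s)$. For $a\in S$, $|t|\le1$ and $1/2\le s\le2$, these functions lie between $g(-2\|x\|-2)$ and $g(2\|x\|+2)$, which are in $L^2(P_o)$. Hence the central limit theorem above applies to them. Write $s_a=s(F_n^a)$. By (S1), $\sup_a|s_a-1|=O_p(n^{-1/2})$. After a change on an event of vanishing probability, we may assume that all $s_a$ lie in $[1/2,2]$. Then

$$M_n(a,t)=\sqrt n\,P_n\,g_{a,t/\sqrt n,s_a}=\nu_n\,g_{a,t/\sqrt n,s_a}+\sqrt n\,m(t/\sqrt n,s_a)\tag{4.5}$$

is nonincreasing in $t$ on the whole line.

Fix $K$. The following two estimates are uniform in $a\in S$ and $|t|\le K$. The quantity $P_o(g_{a,t,s}-g_{a,0,1})^2$ does not depend on $a$, and by (G7) it tends to zero as $(t,s)\to(0,1)$. So by (4.1), the first term on the right of (4.5) is $\nu_ng_{a,0,1}+o_p(1)$. By differentiability of $m$ at $(0,1)$, the second term is $-\kappa t+\lambda\sqrt n(s_a-1)+o_p(1)$. This proves (4.2) with

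$$Y_n(a)=\nu_n\,g_{a,0,1}+\lambda\sqrt n\,(s_a-1).$$

Each of the two summands converges in $\ell^\infty(S)$, so their sum is asymptotically tight. By (S1) and the multivariate central limit theorem, its finite-dimensional distributions converge to those of $Y=W(g,\cdot)+\lambda W_s$. Hence $Y_n\xrightarrow{\mathcal L}Y$.

Now let $L$ consist of the functions $h_u(a)=a^\tau u$, $u\in R^p$. We have $\|h_u\|_\infty=\|u\|$, $Z_n(h_u)=\sqrt n\,O_{gn}(u/\sqrt n)$, and

$$Y(a)-\kappa h_u(a)=W(g,a)+u^\tau\Psi_1^a(0,1)+W_s(a)\Psi_2^a(0,1).$$

Lemma 4.1, with $h_n(a)=\sqrt n\,a^\tau\hat\theta$, gives all the assertions. $\square$

**Proof of Theorem 3.2.** Let $L$ consist of the functions $a\mapsto a^\tau\Delta a$ with $\Delta$ symmetric. The supremum norm of such a function is the operator norm of $\Delta$. For $t>-\sqrt n$, put $\sigma_t=(1+t/\sqrt n)^{1/2}$. Let $M_n(a,t)$ be $\sqrt n$ times the relevant average in (2.2), with $\sigma_t$ in place of $\sqrt{a^\tau\Sigma a}$. For $t\le-\sqrt n$, put $M_n(a,t)=+\infty$.

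Then $M_n$ is nonincreasing in $t$. The value of $Z_n$ at $\Delta$ is $\sqrt n$ times the outlyingness of $I_p+\Delta/\sqrt n$ if this matrix is positive definite, and is infinite otherwise. Since $q$ and $m(0,\cdot)$ are nonincreasing, $\kappa=-c/2$ is positive. Also $\sqrt n(\sigma_t-1)\to t/2$ uniformly for bounded $t$. By Lemma 4.1, it remains to verify (4.2) for some $Y_n\xrightarrow{\mathcal L}Y$.

(i) The symmetric kernels $f_{a,s}(x_1,x_2)=g(a^\tau(x_1-x_2)/s)$, with $a\in S$ and $1/2\le s\le2$, form a bounded, measurably parametrized VC-subgraph class. Let $U_nf$ be the U-statistic with kernel $f$. For such a class, the central limit theorem for U-processes (Arcones and Giné, 1993) states that $\sqrt n(U_n-P_o^2)f$ converges weakly, in the supremum norm over $f$, to $2G(\int f(x_1,\cdot)\,dP_o(x_1))$. In particular, this process satisfies the analogue of (4.1) in $L^2(P_o^2)$. Since $f_{a,s}-f_{a,1}$ has constant sign,

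$$P_o^2(f_{a,s}-f_{a,1})^2\le2\sup|g|\cdot|q(s)-q(1)|\to0\quad\text{as }s\to1.$$

Therefore, uniformly in $a$ and bounded $t$,

$$M_n(a,t)=\sqrt n\,(U_n-P_o^2)f_{a,\sigma_t}+\sqrt n\,q(\sigma_t)=\sqrt n\,U_nf_{a,1}+ct/2+o_p(1).$$

Take $Y_n(a)=\sqrt n\,U_nf_{a,1}$.

(ii) The function $m(\cdot,1)$ is even, so $\partial_tm(0,1)=0$. Put $\mu_a=\mu(F_n^a)$. By (4.1) and differentiability of $m$, uniformly in $a$ and bounded $t$,

$$M_n(a,t)=\nu_n\,g_{a,\mu_a,\sigma_t}+\sqrt n\,m(\mu_a,\sigma_t)=\nu_n\,g_{a,0,1}+ct/2+o_p(1).$$

Take $Y_n(a)=\nu_ng_{a,0,1}$. $\square$

**Proof of Theorem 3.3.** Fix $\varepsilon<1/3$ and put $\gamma=g(\infty)>0$. Suppose that $F_k=(1-\varepsilon)F_o+\varepsilon H_k$ has a deepest point $\theta_k$ with $\|\theta_k\|\to\infty$. By symmetry $m(0,s)=0$ for all $s>0$, so $O_g(F_k,0)\le\varepsilon\gamma$.

Let $s_k$ be the scale of $F_k$ in the direction $\theta_k/\|\theta_k\|$. The $s_k$ are positive and bounded, so $m(\|\theta_k\|,s_k)\to-\gamma$ by bounded convergence. Using this direction in the supremum gives

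$$\varepsilon\gamma\ge O_g(F_k,\theta_k)\ge-(1-\varepsilon)\,m(\|\theta_k\|,s_k)-\varepsilon\gamma\to(1-2\varepsilon)\gamma .$$

This contradicts $\varepsilon<1/3$. $\square$
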